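\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\NN{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Exchange Rate between Huber and Mallows Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mallows rule minimizes Bayes risk for a normal mean subject to a bound $1+t$ on pointwise risk. The Huber rule is a simpler substitute. How far must the bound be loosened for the Huber rule to attain the same Bayes risk, whatever the prior? We show that a factor of three always suffices. The bound required is $1+\tau(t)$, where $\tau(t)=2t+2\sqrt{2t/\pi}+O(1)$ for large $t$, while $\tau(t)$ has exact order $\{t\log(1/t)\}^{1/4}$ for small $t$. The main tool is a sharp inequality between the risk of an admissible rule and Stein's unbiased estimate of that risk.
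\end{abstract}

\section{Introduction}

Let $X\sim\NN(\theta,1)$, and judge a rule $\delta$ by its quadratic risk $R(\delta,\theta)=\E_\theta(\delta(X)-\theta)^2$. Given an initial prior $G$, two summaries of this risk compete for attention,
\[
r(G,\delta)=\int R(\delta,\theta)\,dG(\theta),\qquad \bar R(\delta)=\sup_\theta R(\delta,\theta).
\]
Throughout, $Z$ is a standard Gaussian variable with density $\varphi$ and distribution function $\Phi$, and $f_G=\varphi*G$. The Bayes rule $\delta_G(x)=x+f_G'(x)/f_G(x)$ minimizes the first summary and often makes the second infinite. Hodges and Lehmann \cite{hl52} therefore minimize $r(G,\delta)$ subject to $\bar R(\delta)\le 1+t$.

Koenker and Gu \cite{kg} have recently brought two approaches to this problem into empirical Bayes practice. Both apply Tweedie's formula to a density of minimal Fisher information. The \emph{Mallows rule}, after \cite{mallows}, minimizes over $\epsilon$-contaminations of the prior $G$. It solves the Hodges--Lehmann problem exactly, but has to be found numerically. The \emph{Huber rule}, after \cite{huber}, minimizes over the larger class of $\epsilon$-contaminations of the marginal $f_G$. It gives soft thresholding for a Dirac prior, and the limited translation rule of Efron and Morris \cite{em} for a Gaussian prior. For the three priors simulated in \cite{kg} the two rules perform similarly. When $G$ is itself an estimate, however, it may have any shape, and one would like to know how much the substitution can cost at worst.

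The comparisons that we know of concern particular priors. Gaussian priors are treated by Efron and Morris \cite{em} and Marazzi \cite{marazzi}. Bickel \cite{bickel} studies both ends of the tradeoff for the Dirac prior, and Johnstone \cite{johnstone} shows that in the sparse limit soft thresholding is minimax to first order but not to second. Armstrong, Kline and Sun \cite{aks} find numerically that it is nearly optimal in a related adaptation problem. We seek a comparison that holds for all priors at once, in the spirit of the factor $1.25$ between linear and nonlinear minimax risks for a bounded normal mean \cite{dlm}.

We first observe that the Huber rule is always the best rule under a bound on Stein's unbiased risk estimate. We then prove that, for every admissible rule, this estimate at $x$ is at most $c_*\approx2.885$ times the true risk at $\theta=x$, and that $c_*$ cannot be improved. It follows that the Huber rule matches the Bayes risk of the Mallows rule once its maximum risk is allowed to be $c_*$ times as large. Finally we determine the allowance that is actually needed, up to an exponentially small error when $t$ is large and up to constants when $t$ is small.

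\section{Unbiased Risk and the Huber Rule}

For a locally absolutely continuous rule $\delta(x)=x+g(x)$, Stein's \cite{stein} risk estimate and its essential supremum are
\[
S_\delta(x)=1+g(x)^2+2g'(x),\qquad \bar S(\delta)=\operatorname*{ess\,sup}_x S_\delta(x).
\]
We will use an observation that goes back to \cite{hl51}:
\begin{equation}\label{riccati}
g^2+2g'\le k^2 \text{ a.e.\ on }\RR\quad\Longrightarrow\quad |g|\le k.
\end{equation}
Indeed, a value below $-k$ would drive $g$ to $-\infty$ within a finite distance to the right, and a value above $k$ would drive it to $+\infty$ on the left. So when $\bar S(\delta)<\infty$, $g$ is bounded and $g'$ is bounded above. Integration by parts then gives, for every density $p$ with finite Fisher information $I(p)$,
\begin{equation}\label{identity}
\int S_\delta\,p=1-I(p)+\int(g-p'/p)^2p .
\end{equation}
The choice $p=\varphi(\cdot-\theta)$ shows that $\E_\theta S_\delta(X)=R(\delta,\theta)$. Hence $\bar R(\delta)\le\bar S(\delta)$ and $r(G,\delta)=\int S_\delta f_G$.

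For $k>0$, let $u_k$ be the pointwise infimum of all the functions $\alpha e^{kx/2}+\beta e^{-kx/2}$, with $\alpha,\beta\ge0$, that lie above $\sqrt{f_G}$ on the whole line. Put
\[
\delta^H_k(x)=x+\frac{2u_k'(x)}{u_k(x)},\qquad \frac1{1-\epsilon(k)}=\int u_k^2 .
\]
The next proposition, proved in Appendix A, identifies $\delta_k^H$ as the Huber rule.

\begin{proposition}\label{prop:huber}
Let $G$ be any prior.
\begin{enumerate}
\item[(i)] The rule $\delta_k^H$ is nondecreasing, and $\bar S(\delta^H_k)\le1+k^2$. If $G$ has compact support, then $\bar R(\delta^H_k)=1+k^2$.
\item[(ii)] The function $\epsilon(k)$ is nonincreasing, and each $\epsilon\in(0,1)$ equals $\epsilon(k)$ for exactly one $k$. For this $k$, the density $(1-\epsilon)u_k^2$ uniquely minimizes $I(p)$ over densities $p\ge(1-\epsilon)f_G$.
\item[(iii)] With $\epsilon=\epsilon(k)$, the rule $\delta_k^H$ minimizes $(1-\epsilon)r(G,\delta)+\epsilon\bar S(\delta)$. It also minimizes $r(G,\delta)$ subject to $\bar S(\delta)\le1+k^2$.
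\end{enumerate}
\end{proposition}

The ingredients here are classical. The variational argument is Huber's \cite{huber}, and Collins and Wiens \cite{cw} study contaminated densities that are not log-concave. Approximating restricted Bayes rules by bounding the unbiased risk estimate, or by relaxing the Fisher information problem, is due to Berger \cite{berger} and Marazzi \cite{marazzi}. The description of $u_k$ through a concave majorant is borrowed from optimal stopping \cite{dk}. Monotonicity is noted in \cite{kg}, where the identity $\bar R=1+k^2$ is proved for three families of priors.

Thus the Mallows rule bounds the Gaussian averages of $S_\delta$, while the Huber rule bounds $S_\delta$ itself. To compare them we need to know how far $S_\delta$ can rise above its averages.

\section{Unbiased Risk of Admissible Rules}

For general rules it can rise arbitrarily far. Smooth monotone approximations to hard thresholding have uniformly bounded risk, although $\bar S$ tends to infinity. Admissible rules are more rigid. By a theorem of Sacks \cite{sacks} and Brown \cite[Theorem 3.1.1]{brown}, every admissible rule agrees almost everywhere with a \emph{generalized Bayes} rule
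\[
\delta_P(x)=x+f_P'(x)/f_P(x),
\]
where $P$ is a nonzero measure and $f_P=\varphi*P$ is finite everywhere. Define the continuous, strictly increasing function
\[
\psi(A)=A\,\E\tanh^2(\sqrt A\,Z),\qquad A\ge0 .
\]

\begin{theorem}\label{thm:sure}
For every generalized Bayes rule $\delta$ and every $x\in\RR$,
\begin{equation}\label{sharp}
R(\delta,x)\ \ge\ \psi\Big(\frac{1+S_\delta(x)}2\Big).
\end{equation}
Equality holds when the prior has equal masses at $x-a$ and $x+a$, for any $a>0$. In particular,
\begin{equation}\label{three}
S_\delta(x)\le 2R(\delta,x)+2\sqrt{R(\delta,x)}-1\le3R(\delta,x),
\end{equation}
and the best constant in $S_\delta(x)\le c\,R(\delta,x)$ is
\[
c_*=\sup_{A>0}\frac{2A-1}{\psi(A)}\le 3 .
\]
\end{theorem}

Quadrature gives $c_*\approx2.885$, with $A$ close to $2$; no proof below depends on this numerical value. The theorem is proved in Appendix B. What distinguishes a posterior mean from an arbitrary monotone rule is that the posterior second moment is a convex function of it. Two comparison arguments for differential inequalities turn this convexity into \eqref{sharp}.

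A cruder argument, also in Appendix B, compares the two suprema with a constant that does not depend on the dimension.

\begin{proposition}\label{prop:dim}
Let $X\sim\NN(\theta,I_d)$ with loss $|\delta-\theta|^2$, and let $S_\delta=d+|g|^2+2\operatorname{div}g$. Every generalized Bayes rule satisfies $\bar S(\delta)\le21\,\bar R(\delta)$.
\end{proposition}

\section{The Exchange Rate}

Returning to one dimension, denote the Bayes risks of the Mallows and Huber rules by
\[
M(G,t)=\inf\{r(G,\delta):\bar R(\delta)\le1+t\},\qquad H(G,T)=r\big(G,\delta^H_{\sqrt T}\big).
\]
By Proposition \ref{prop:huber}, $H(G,T)$ is nonincreasing in $T$ and $H(G,t)\ge M(G,t)$. We define the \emph{exchange rate}
\[
\tau(t)=\inf\{T>0: H(G,T)\le M(G,t)\text{ for every compactly supported }G\}.
\]
Compact support ensures that $1+T$ is the actual maximum risk of the Huber rule. The upper bounds below hold for all priors.

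\begin{theorem}\label{thm:rate}
The exchange rate has the following properties.
\begin{enumerate}
\item[(i)] For every $t>0$,
\[
1+\tau(t)\le2\psi^{-1}(1+t)-1\le c_*(1+t).
\]
\item[(ii)] As $t\to\infty$, the first of these inequalities is an equality up to $O(e^{-t/3})$. In particular,
\[
\tau(t)=2t+2\sqrt{2t/\pi}+2/\pi+o(1).
\]
\item[(iii)] There are constants $0<c<C<\infty$ such that, for all sufficiently small $t$,
\[
c\,\{t\log(1/t)\}^{1/4}\le\tau(t)\le C\,\{t\log(1/t)\}^{1/4}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix C. Measured by maximum risk, the Huber rule is never more than three times as expensive as the Mallows rule, and by (ii) a factor of two would not be enough. Measured by the excess over the minimax risk, it can be more expensive by any factor, since $\tau(t)/t$ grows slightly faster than $t^{-3/4}$ as $t\to0$.

In \cite{kg} the two rules are compared at a common $\epsilon$. The natural criterion is then the largest Bayes risk over the contamination neighborhood of $G$,
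\[
J(\delta)=(1-\epsilon)r(G,\delta)+\epsilon\bar R(\delta).
\]
It is minimized by the Mallows rule $\delta^M$, which is Bayes for a least favorable prior; see \cite{bc} and \cite[Appendix B]{kg}. No rule can avoid the contribution $J_0=(1-\epsilon)r(G,\delta_G)$, so $J-J_0$ is the cost of the contamination.

\begin{corollary}\label{cor}
For every prior and every $\epsilon\in(0,1)$, the Huber and Mallows rules at level $\epsilon$ satisfy
\[
J(\delta^H)-J_0\le c_*\{J(\delta^M)-J_0\}.
\]
\end{corollary}

To see this, combine Proposition \ref{prop:huber}(iii) with Theorem \ref{thm:sure} to get
\[
J(\delta^H)\le(1-\epsilon)r(G,\delta^M)+\epsilon\bar S(\delta^M)\le(1-\epsilon)r(G,\delta^M)+c_*\epsilon\bar R(\delta^M),
\]
and subtract $J_0$.

\subsection{Two Unfavorable Priors}

The lower bounds in Theorem \ref{thm:rate} come from priors of two quite different kinds.

\begin{description}
\item[Lattice $G$] Put slowly decaying masses at the odd multiples of a large number $a$. Midway between two atoms the Bayes rule errs by about $a$ in one direction or the other, so its maximum risk is about $a^2$. At the same point the posterior variance is about $a^2$, so $S_\delta$ is about $2a^2$. Between these two levels the Hodges--Lehmann constraint is slack, yet the Huber rule still modifies the Bayes rule.

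\item[Rippled Laplace $G$] Take a Laplace density with rate $k=\sqrt t$, and multiply it near the origin by a ripple of frequency $\Omega\approx\sqrt{\log(1/k)}$. Gaussian convolution damps this frequency by the factor $\alpha=e^{-\Omega^2/2}$. The ripple passes through one convolution on its way to $S_\delta$, and through two on its way to the risk. The Laplace peak leaves slack of roughly order $k$ in the risk constraint, so $\alpha^2$ may be about $k$. Up to logarithms, $S_\delta$ then oscillates with amplitude $\alpha\approx t^{1/4}$. The proof shows that a Huber rule with $T\le c\{t\log(1/t)\}^{1/4}$ forfeits a fixed fraction of the Bayes rule's improvement on $X$, while the Mallows rule with bound $1+t$ keeps asymptotically all of it.
\end{description}

\subsection{Empirical Huber Rules}

These comparisons are uniform in $G$, so they hold in every sample when $G$ is replaced by the nonparametric maximum likelihood estimator or any other estimate $\hat G$. It is also useful to know, before seeing $\hat G$, what protection a given $\epsilon$ will provide. Let $\kappa_\epsilon$ be Huber's classical constant, defined by
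\[
2\varphi(\kappa_\epsilon)/\kappa_\epsilon-2\Phi(-\kappa_\epsilon)=\epsilon/(1-\epsilon).
\]
For a Dirac prior the Huber rule has maximum risk $1+\kappa_\epsilon^2$. Other priors can at most double the excess, as we show in Appendix A.

\begin{proposition}\label{prop:calib}
For every prior, the Huber rule at level $\epsilon$ satisfies $|\delta^H(x)-x|\le\sqrt2\,\kappa_\epsilon$ and $\bar R(\delta^H)\le1+2\kappa_\epsilon^2$. Moreover, $\sup_G\bar R(\delta^H)\sim2\kappa_\epsilon^2$ as $\epsilon\to0$.
\end{proposition}

In the sequence model, suppose that $\theta_i$ is estimated by the Huber rule for a prior fitted to the other observations. Conditioning on them shows that $\E(\hat\theta_i-\theta_i)^2\le1+2\kappa_\epsilon^2$ for every $n$, every mean vector and every $i$. For $\epsilon=0.2$ this bound is about $2.49$.

\section{Conclusion}

Contaminating the marginal instead of the prior amounts to bounding an unbiased estimate of risk instead of the risk. For admissible rules the estimate never exceeds three times the risk, and so the Huber rule is within a universal factor of the Mallows rule for every prior. The exact computation matters most when very little excess over the minimax risk can be tolerated and the prior has fine structure. We have not determined the constant in Theorem \ref{thm:rate}(iii), nor the best constant in Proposition \ref{prop:dim}.

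\appendix

\section{Proofs of Propositions \ref{prop:huber} and \ref{prop:calib}}

Write $f=f_G$. For a function $v$ on $\RR$, put $y=e^{kx}$ and $V(y)=e^{kx/2}v(x)$. Then
\begin{equation}\label{liouville}
4k^2e^{3kx/2}\,V''(y)=4v''(x)-k^2v(x),
\end{equation}
and $\alpha e^{kx/2}+\beta e^{-kx/2}$ is transformed into $\alpha y+\beta$. Let $F$ and $U$ be the transforms of $\sqrt f$ and $u_k$. The function $F$ is smooth and positive, and it has affine majorants on $(0,\infty)$ because $\sqrt f\le\cosh(kx/2)$. All such majorants have nonnegative coefficients. Hence $U$ is the least concave majorant of $F$.

\begin{lemma}\label{lem:major}
The derivative $u_k'$ is locally Lipschitz, and $4u_k''\le k^2u_k$ a.e., with equality on $\{u_k^2>f\}$. If $v\ge\sqrt f$ has a locally Lipschitz derivative and $4v''\le k^2v$ a.e., then $u_k\le v$.
\end{lemma}

\begin{proof}
The majorant $U$ is affine on each component of $\{U>F\}$. At a contact point, any supporting line of $U$ is tangent to $F$, so $U$ is differentiable there and $U'=F'$. If $[y_1,y_2]$ contains no contact point, then $U'(y_1)=U'(y_2)$. Otherwise $U'(y_1)-U'(y_2)=F'(c_1)-F'(c_2)$, where $c_1$ and $c_2$ are the first and last contact points in the interval. Thus $U'$ is locally Lipschitz. The remaining claims follow from \eqref{liouville} and the minimality of $U$.
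\end{proof}

\begin{lemma}\label{lem:mass}
If $k=\sqrt2\,\kappa$, then $\int u_k^2\le1+2\varphi(\kappa)/\kappa-2\Phi(-\kappa)$.
\end{lemma}

\begin{proof}
Let $h(x)=\varphi(x)$ for $|x|\le\kappa$, and $h(x)=\varphi(\kappa)e^{-\kappa(|x|-\kappa)}$ otherwise. Then $h\ge\varphi$, $h'$ is Lipschitz, and $h''\le\kappa^2h$ a.e. Hence $p=h*G$ satisfies $p\ge f$ and $p''\le\kappa^2p$. For $v=\sqrt p$,
\[
4v''/v=2p''/p-(p'/p)^2\le k^2 .
\]
Lemma \ref{lem:major} gives $\int u_k^2\le\int p=\int h$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:huber}]
Let $g=2u_k'/u_k$, and let $S$ be the risk estimate of $\delta^H_k$. Since $g^2+2g'=4u_k''/u_k$, we have $S\le1+k^2$, with equality on $\{u_k^2>f\}$. By \eqref{riccati}, $|g|\le k$. On $\{u_k^2>f\}$ we have $2g'=k^2-g^2\ge0$. On the contact set $g=f'/f$, so almost everywhere on it $1+g'$ is a posterior variance. Hence $\delta_k^H$ is nondecreasing.

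If $G$ has compact support, then $F(y)\to0$ at both ends of $(0,\infty)$, so $U$ is eventually constant. This means that $g(x)=-k$ for large $x$. By dominated convergence, $R(\delta^H_k,\theta)\to1+k^2$ as $\theta\to\infty$, which completes (i).

Let $\epsilon=\epsilon(k)$, which is less than one by Lemma \ref{lem:mass}, and put $f^*=(1-\epsilon)u_k^2$. The nonnegative function $f^*-(1-\epsilon)f$ has integral $\epsilon$, and $S=1+k^2$ wherever it is positive. By \eqref{identity},
\begin{equation}\label{value}
1-I(f^*)=\int Sf^*=(1-\epsilon)r(G,\delta^H_k)+\epsilon(1+k^2).
\end{equation}
For any rule with $\bar S(\delta)<\infty$,
\[
(1-\epsilon)r(G,\delta)+\epsilon\bar S(\delta)\ge\int S_\delta f^*\ge1-I(f^*).
\]
Together with \eqref{value}, this proves (iii).

For any density $p\ge(1-\epsilon)f$ with finite information, $\int Sp$ is at most the right side of \eqref{value}. So \eqref{identity} gives $I(p)\ge I(f^*)+\int(g-p'/p)^2p$, and $f^*$ is the unique minimizer. When $\epsilon>0$, it determines $k$ through $\operatorname{ess\,sup}S=1+k^2$.

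It remains to find the range of $\epsilon(k)$. Lemma \ref{lem:major} with $v=1$ gives $u_k\le1$. Let $k<l$ and $\lambda=(k/l)^2$. Since $(u^\lambda)''/u^\lambda\le\lambda u''/u$, the same lemma gives
\[
u_l\le u_k\le u_l^\lambda .
\]
So $\int u_k^2$ is nonincreasing and, by dominated convergence, continuous in $k$. It tends to one as $k\to\infty$ by Lemma \ref{lem:mass}. It tends to infinity as $k\to0$ because $u_k(x)^2\ge f(0)e^{-k|x|}$. This completes (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:calib}]
Lemma \ref{lem:mass} says that $\epsilon(\sqrt2\,\kappa_\epsilon)\le\epsilon$. The Huber rule at level $\epsilon$ therefore has $k\le\sqrt2\,\kappa_\epsilon$, which gives both bounds.

For sharpness, let $G$ have equal masses at $\pm a$, so that $f(x)=\varphi(a)e^{-x^2/2}\cosh(ax)$. Fix $\lambda\in(0,\sqrt2)$, put $k=\lambda a$, and choose $s>0$ so small that $\cosh s>\cosh^2(\lambda s/2)$. Each function $w$ in the definition of $u_k$ satisfies $w(x)+w(-x)=2w(0)\cosh(kx/2)$. Hence, for some $\eta>0$ and all large $a$,
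\[
u_k(0)^2\ge\frac{f(s/a)}{\cosh^2(\lambda s/2)}\ge(1+2\eta)f(0).
\]
On $[-1,1]$ the function $\log(u_k^2/f)$ has Lipschitz constant at most $4a$. So $u_k^2\ge(1+\eta)f$ on an interval about zero with length of order $1/a$. It follows that $\epsilon(\lambda a)>\epsilon_a:=c\,\varphi(a)/a$ for some $c=c(\lambda)>0$. At level $\epsilon_a$ the Huber rule thus has $k>\lambda a$, and its maximum risk exceeds $\lambda^2a^2$. Every small $\epsilon$ is of the form $\epsilon_a$, and $\kappa_{\epsilon_a}^2\sim2\log(1/\epsilon_a)\sim a^2$. Now let $\lambda\uparrow\sqrt2$.
\end{proof}

\section{Proofs of Theorem \ref{thm:sure} and Proposition \ref{prop:dim}}

After translating the prior we may take $x=0$. Let $\pi$ be the posterior given $X=0$, and let $m(y)=\int e^{\theta y}d\pi(\theta)$, which is finite for all $y$. Then $\delta=m'/m$, the derivative $\delta'$ is the posterior variance, and $Q=\delta^2+\delta'$ is the posterior second moment. Put
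\[
A=\frac{1+S_\delta(0)}2=\frac{\delta(0)^2}2+\delta'(0).
\]
If $\pi$ is a point mass, then $R(\delta,0)=2A\ge\psi(A)$. So we may assume that $\delta'>0$ everywhere.

\begin{lemma}\label{lem:moment}
For every $y\ge0$, $\;Q(y)+Q(-y)\ge2A$.
\end{lemma}

\begin{proof}
The function
\[
m(y)^2\delta'(y)=\frac12\iint(\theta-\theta')^2e^{(\theta+\theta')y}\,d\pi(\theta)\,d\pi(\theta')
\]
is a Laplace transform, and so is log-convex. Its logarithmic derivative $\sigma=2\delta+\delta''/\delta'=Q'/\delta'$ is therefore nondecreasing. Set
\[
\mu=\delta(0),\qquad p(y)=\delta(y)-\mu,\qquad \beta=\sigma(0)-2\mu,\qquad
e(y)=\int_0^y\{\sigma(s)-\sigma(0)\}\delta'(s)\,ds .
\]
The function $e$ is nonnegative, and does not decrease as $y$ moves away from zero in either direction. Integrating $Q'=\sigma\delta'$ gives
\begin{equation}\label{Q}
Q=Q(0)+(\beta+2\mu)p+e,\qquad \delta'=\delta'(0)+\beta p-p^2+e .
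\end{equation}
For $y\ge0$ define
\[
D(y)=p(y)+p(-y),\qquad W(y)=p(y)-p(-y),\qquad E(y)=e(y)+e(-y).
\]
Then $E'\ge0$, and $W\ge|D|$ because $p(y)\ge0\ge p(-y)$. By \eqref{Q},
\[
D'(y)=\delta'(y)-\delta'(-y)=-W(D-\beta)+e(y)-e(-y).
\]

We claim that $N=D(D-\beta)-E$ is never positive. At a point where $N>0$, the numbers $D$, $D-\beta$ and $2D-\beta$ have the same sign, and
\[
W|D-\beta|\ge D(D-\beta)>E\ge|e(y)-e(-y)| .
\]
So $D'$ has the opposite sign, and $N'=(2D-\beta)D'-E'<0$. Since $N(0)=0$, the claim follows.

Thus $\beta D+E\ge D^2$, and \eqref{Q} gives
\[
Q(y)+Q(-y)=2\delta'(0)+2\mu^2+2\mu D+\beta D+E\ge2A+(\mu+D)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sure}]
For $y\ge0$ let $z(y)=Ay-\frac12\int_{-y}^y\delta^2$. Integrating Lemma \ref{lem:moment} over $[0,y]$ gives $z\le W/2$, where $W(y)=\delta(y)-\delta(-y)\ge0$ as before. Therefore
\[
z'(y)=A-\frac{\delta(y)^2+\delta(-y)^2}2\le A-\frac{W(y)^2}4\le A-\max\{z(y),0\}^2 .
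\]
The function $\zeta(y)=\sqrt A\tanh(\sqrt A\,y)$ solves $\zeta'=A-\zeta^2$, with $\zeta(0)=z(0)=0$. Wherever $z>\zeta$ we have $(z-\zeta)'<0$, so $z\le\zeta$ on $[0,\infty)$. Equivalently,
\[
\int_{-y}^y\delta^2\ge2Ay-2\zeta(y)=\int_{-y}^y\zeta^2,\qquad y\ge0 .
\]
Integrating against the positive measure $-\varphi'(y)\,dy$ on $(0,\infty)$ yields
\[
R(\delta,0)=\E\,\delta(Z)^2\ge\E\,\zeta(Z)^2=\psi(A).
\]
For equal masses at $\pm a$ we have $A=a^2$ and $\delta=\zeta$, so equality holds. This proves \eqref{sharp} and identifies $c_*$. Finally, Stein's lemma and the Cauchy--Schwarz inequality give
\[
A-\psi(A)=\E\,\zeta'(Z)=\E\,Z\zeta(Z)\le\sqrt{\psi(A)} .
\]
With $R=R(\delta,0)$, it follows that $S_\delta(0)=2A-1\le2R+2\sqrt R-1=3R-(\sqrt R-1)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dim}]
Let $\rho^2=\bar R(\delta)<\infty$. Since $X$ is minimax, $\rho^2\ge d$. Again take $x=0$, let $\pi$ be the posterior there, and put
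\[
\Lambda(y)=\log\int e^{\langle y,\theta\rangle}d\pi(\theta),\qquad V=\int|\theta|^2d\pi(\theta).
\]
Then $\delta=\nabla\Lambda$ and $S_\delta(0)\le2V-d$. Let $Z\sim\NN(0,I_d)$. Convexity of $\Lambda$ gives $\E\Lambda(Z)\le\E\langle Z,\delta(Z)\rangle\le\rho\sqrt d$. The bias of $\delta$ has norm at most $\rho$, so
\[
\Lambda(y)\le\E\Lambda(y+Z)=\E\Lambda(Z)+\int_0^1\langle y,\E\delta(sy+Z)\rangle\,ds\le\rho\sqrt d+\rho|y|+|y|^2/2 .
\]
Take $y=Z/\sqrt2$ and use $\rho|Z|/\sqrt2\le\rho^2+|Z|^2/8$. By Jensen's inequality,
\[
e^{V/4}\le\int e^{|\theta|^2/4}d\pi=\E e^{\Lambda(Z/\sqrt2)}\le e^{\rho\sqrt d+\rho^2}\,\E e^{3|Z|^2/8}=2^de^{\rho\sqrt d+\rho^2}.
\]
Hence $S_\delta(0)\le8\rho^2+8\rho\sqrt d+(8\log2-1)d\le21\rho^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}

In this appendix $c$ and $C$ are positive absolute constants whose values may change from line to line. The first lemma reduces each bound to a statement about a single rule, and the other three supply these statements.

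\begin{lemma}\label{lem:reduce}
Let $t,T>0$.
\begin{enumerate}
\item[(a)] Suppose that every generalized Bayes rule with $\bar R\le1+t$ has $\bar S\le1+T$. Then $H(G,T)\le M(G,t)$ for every prior $G$, and so $\tau(t)\le T$.
\item[(b)] Suppose that $\bar R(\delta)\le1+t$ and $r(G,\delta)<H(G,T)$ for some rule $\delta$ and some prior $G$. Then $\tau(t)\ge T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bar R(\delta)\le1+t$. The rules whose risk is nowhere larger than that of $\delta$ form a convex subset of $L^2(\NN(0,2))$, which is closed by Fatou's lemma. Projecting the Bayes rule for the prior $\NN(0,1)$ onto this set gives its unique member $\delta^*$ of smallest Bayes risk for that prior. So $\delta^*$ is admissible, and hence generalized Bayes. By hypothesis $\bar S(\delta^*)\le1+T$, and Proposition \ref{prop:huber}(iii) gives $H(G,T)\le r(G,\delta^*)\le r(G,\delta)$.

(b) Let $G_n$ be $G$ conditioned on $[-n,n]$, so that $G_n\to G$ in total variation. The risk of $\delta$ is bounded, and all rules with $\bar S\le1+T$ have risk at most $1+T$. Hence $r(G_n,\delta)\to r(G,\delta)$ and, by Proposition \ref{prop:huber}(iii), $H(G_n,T)\to H(G,T)$. For large $n$ we obtain $M(G_n,t)<H(G_n,T)\le H(G_n,T')$ for all $T'\le T$.
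\end{proof}

\begin{lemma}\label{lem:lattice}
For all large $a$ there is a prior whose Bayes rule $\delta$ satisfies
\[
\bar R(\delta)\le\psi(a^2)+Ca^2e^{-a^2/2},\qquad S_\delta(0)>2a^2-1 .
\]
\end{lemma}

\begin{proof}
We begin with the two point rule $\zeta(x)=a\tanh(ax)$. Let $n(\theta)=\E_\theta\zeta(X)$. Since $\zeta^2=a^2-\zeta'$,
\[
R(\zeta,\theta)=a^2-n'(\theta)-2\theta n(\theta)+\theta^2 .
\]
Moreover $n'(\theta)=e^{-\theta^2/2}\,\E\{\zeta'(Z)\cosh(\theta Z)\}\ge n'(0)e^{-\theta^2/2}$, and
\begin{equation}\label{slope}
n'(0)=a^2-\psi(a^2)=a\int\frac{\varphi(s/a)}{\cosh^2s}\,ds=a\sqrt{2/\pi}+O(1/a).
\end{equation}
For $\theta\ge0$ put $B(\theta)=\int_0^\theta e^{-s^2/2}ds$. Then $n(\theta)\ge n'(0)B(\theta)$. Also $1-e^{-\theta^2/2}\le\theta B(\theta)/2$, because a decreasing density on $[0,\theta]$ has mean at most $\theta/2$. Therefore
\[
R(\zeta,\theta)-R(\zeta,0)\le\theta\{\theta-\tfrac32n'(0)B(\theta)\}.
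\]
The expression in braces is convex and vanishes at zero. It is negative at $\theta=a$ for large $a$, since $n'(0)B(a)/a\to1$. Thus $R(\zeta,\theta)\le\psi(a^2)$ for $|\theta|\le a$.

Next let $\delta_0$ be the generalized Bayes rule for counting measure on the odd multiples of $a$, and let $w_\lambda(x)$ be the posterior probability of the lattice point $\lambda$. The risk of $\delta_0$ has period $2a$, so it suffices to consider $|\theta|\le a$. Since $\delta_0(x)$ is a convex combination of $\zeta(x)$ and the lattice points other than $\pm a$,
\[
R(\delta_0,\theta)\le R(\zeta,\theta)+\sum_{|\lambda|\ge3a}(|\lambda|+a)^2\,\E_\theta w_\lambda(X).
\]
For $\lambda\ge3a$ we have $w_\lambda(x)\le\{\varphi(x-\lambda)/\varphi(x-a)\}^{1/2}$. The right side increases with $x$, so its expectation is largest at $\theta=a$, where it equals $e^{-(\lambda-a)^2/8}$. Negative $\lambda$ are treated symmetrically. Hence $\bar R(\delta_0)\le\psi(a^2)+Ca^2e^{-a^2/2}$.

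Finally, let $\delta_\eta$ be the Bayes rule for lattice masses proportional to $e^{-\eta|\lambda|}$. For $0\le\eta\le1$, the posterior weights are proportional to $\varphi(x-\lambda)$ times a factor between $e^{-|x-\lambda|}$ and $e^{|x-\lambda|}$. The posterior variance is therefore bounded by a constant that depends only on $a$. Since $\partial_\eta\delta_\eta(x)=-\operatorname{Cov}(\theta,|\theta|\mid X=x)$, it follows that $\delta_\eta\to\delta_0$ uniformly as $\eta\to0$. For small $\eta>0$ the prior is proper and the risk bound holds with a larger $C$. By symmetry, $S_{\delta_\eta}(0)=2\E(\theta^2\mid X=0)-1>2a^2-1$.
\end{proof}

\begin{lemma}\label{lem:upper}
For all small $k>0$, every generalized Bayes rule with $\bar R(\delta)\le1+k^2$ satisfies
\[
\bar S(\delta)\le1+Ck^{1/2}\{\log(1/k)\}^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $\delta=x+g$, with $g=f'/f$ and $f=\varphi*P$. By translation it suffices to bound $S_\delta(0)$, and we may scale $P$ so that $f(0)=1$. Then $S_\delta(0)-1=2f''(0)-g(0)^2\le2f''(0)$. Define $\Omega\ge2$ and $\alpha$ by
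\[
\alpha=e^{-\Omega^2/2},\qquad \alpha^2\Omega^3=k,
\]
so that $\Omega^2\sim\log(1/k)$. We will control the frequencies of $f$ below $\Omega$ by the risk bound, and those above $\Omega$ by the positivity of $P$.

\emph{Consequences of the risk bound.} Let $b=\varphi*g$ be the bias and let $q=\varphi*g^2$. As $b'(\theta)=\E\,Zg(\theta+Z)$, the hypothesis reads $q+2b'\le k^2$. Since $b^2\le q$, \eqref{riccati} gives $|b|\le k$. Also $b'\le k^2/2$, so $|b'|\le k^2-b'$. On any interval $I$ of length at most $1/k$ it follows that
\begin{equation}\label{local}
\int_I|b'|\le3k,\qquad\int_Iq\le5k .
\end{equation}
If $I$ has length one, then $\int_Iq\ge\{\Phi(1)-\frac12\}\int_Ig^2$, and so $\int_I|g|\le4\sqrt k$. Consequently $|\log f(x)|\le4\sqrt k(1+|x|)$. For small $k$ we have $4\sqrt k\le1/(2\Omega)$, and thus
\begin{equation}\label{growth}
|f(x)-1|\le C\sqrt k\,(1+|x|)e^{|x|/(2\Omega)},\qquad
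P([x,x+1])\le\frac{f(x)}{\varphi(1)}\le Ce^{|x|/(2\Omega)}.
\end{equation}

\emph{Splitting the Gaussian kernel.} Put $s=(\omega^2-\Omega^2)/2$, and define $L$ and $K=L*\varphi$ through their Fourier transforms,
\[
\hat L(\omega)=\frac{e^{\omega^2/2}}{1+\alpha^2e^{\omega^2}}=\frac1{2\alpha\cosh s},\qquad
\hat K(\omega)=\frac{e^{-s}}{2\cosh s}.
\]
Comparing transforms shows that
\begin{equation}\label{split}
\varphi=K*\varphi+\alpha^2L .
\end{equation}
Let $\omega=\xi+i\eta$ with $|\eta|\le1/\Omega$. If $|\operatorname{Re}s|\le1$, then $\xi^2\le\Omega^2+3$, and so $|\operatorname{Im}s|=|\xi\eta|\le\sqrt7/2<\pi/2$. Since $|\cosh s|^2=\sinh^2(\operatorname{Re}s)+\cos^2(\operatorname{Im}s)$, we have $|\cosh s|\ge ce^{|\operatorname{Re}s|}$ throughout the strip. Both transforms are therefore analytic there, with
\[
|\hat L(\omega)|\le C\alpha^{-1}e^{-|\xi^2-\Omega^2|/2},\qquad|\hat K(\omega)|\le C\min\{1,e^{\Omega^2-\xi^2}\}.
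\]
Shift the inversion integrals to the edges of the strip, and use $|\xi^2-\Omega^2|\ge\Omega\,\big||\xi|-\Omega\big|$. For $j=0,1,2$ this gives
\begin{equation}\label{kernels}
|L^{(j)}(x)|\le C\alpha^{-1}\Omega^{j-1}e^{-|x|/\Omega},\qquad|K^{(j)}(x)|\le C\Omega^{j+1}e^{-|x|/\Omega}.
\end{equation}

\emph{The bound on $f''(0)$.} By \eqref{split}, $f''=K'*f'+\alpha^2L''*P$. Now $f'=g+(f-1)g$ and $K'*g=L*b'$, so
\[
f''=L*b'+K'*\{(f-1)g\}+\alpha^2L''*P .
\]
The estimates above make all of these integrals absolutely convergent. Evaluate at zero and apply \eqref{kernels}. For the first term use \eqref{local} on consecutive intervals of length $1/k$. For the other two use \eqref{growth} and $\int_I|g|\le4\sqrt k$ on consecutive unit intervals. The result is
\[
|f''(0)|\le C\Big(\frac k{\alpha\Omega}+k\Omega^4+\alpha\Omega^2\Big).
\]
The first and third terms in the parentheses both equal $\sqrt{k\Omega}$, and the second is of smaller order.
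\end{proof}

\begin{lemma}\label{lem:ripple}
For all small $k>0$ there are a prior $G$, a rule $\delta$ and a number $T\ge ck^{1/2}\{\log(1/k)\}^{1/4}$ such that $\bar R(\delta)\le1+k^2$ and $r(G,\delta)<H(G,T)$.
\end{lemma}

\begin{proof}
Let $\gamma\in(0,1)$ be an absolute constant to be chosen below. This time define $\Omega\ge2$ and $\alpha=e^{-\Omega^2/2}$ by $\alpha^2\Omega^3=\gamma k$. Again $\Omega^2\sim\log(1/k)$. Put
\[
y_0(x)=e^{-x^2/(2\Omega^2)}\sin(\Omega x),\qquad y_1=\varphi*y_0,\qquad y_2=\varphi*y_1 .
\]
With $\rho_j=\Omega^2/(\Omega^2+j)$, a Gaussian integral gives
\begin{equation}\label{packet}
y_j(x)=\sqrt{\rho_j}\,e^{j^2\rho_j/2}\,\alpha^j\,e^{-\rho_jx^2/(2\Omega^2)}\sin(\rho_j\Omega x).
\end{equation}
So, writing $\chi(x)=e^{-x^2/(8\Omega^2)}$, we have
\begin{equation}\label{packetbounds}
|y_1|\le C\alpha\chi,\qquad|y_1'|\le C\alpha\Omega\chi,\qquad|y_2''|\le C\alpha^2\Omega^2\chi ,
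\end{equation}
where $C$ does not depend on $\gamma$.

\emph{The rule.} Let $\delta=x+g$, where
\[
g=g_0+y_1'/2,\qquad g_0(x)=k\{1-2\Phi(x/(2\Omega))\}.
\]
Then $|g_0|\le k$ and $2g_0'=-\sqrt{2/\pi}\,(k/\Omega)\chi$. For small $k$ we have $k\le\alpha\Omega$, so \eqref{packetbounds} gives $g^2\le k^2+C\alpha^2\Omega^2\chi$. Using $\alpha^2\Omega^2=\gamma k/\Omega$ and $\chi\le2\,\varphi*\chi$, we find
\[
R(\delta,\cdot)-1=\varphi*g^2+2\,\varphi*g_0'+y_2''\le k^2+\frac k\Omega\Big(C\gamma-\sqrt{2/\pi}\Big)\,\varphi*\chi .
\]
Fix $\gamma$ so that the last term is negative. Then $\bar R(\delta)\le1+k^2$.

\emph{The prior.} Let $G$ have density $\frac k2\{e^{-k|\theta|}+y_0(\theta)/2\}$. This is a probability density, because $y_0$ is odd and $|y_0(\theta)|\le e^{k^2\Omega^2/2}e^{-k|\theta|}\le\frac32e^{-k|\theta|}$ for small $k$. With $h=\varphi*e^{-k|\cdot|}$, the marginal density is
\[
f=\tfrac k2(h+y_1/2)\ge kh/8 .
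\]
Note that $\int h=2/k$ and, by Jensen's inequality, $e^{-k(1+|x|)}\le h(x)\le1$. Let $\|\cdot\|$ be the norm of $L^2(f)$. We claim that
\begin{equation}\label{nearbayes}
\|g-f'/f\|=o(k)\qquad\text{as }k\to0 .
\end{equation}
Indeed, $f'-gf=\frac k2(e_1+e_2)$, where
\[
e_1=h'-g_0h,\qquad e_2=\tfrac12y_1'(1-h-y_1/2)-\tfrac12g_0y_1 .
\]
Thus $\|g-f'/f\|^2\le4k\int(e_1^2+e_2^2)/h$. By \eqref{packetbounds}, $|e_2(x)|\le Ck(1+|x|)\chi(x)$, and hence $\int e_2^2/h\le Ck^2\Omega^3=o(k)$.

To treat $e_1$, note that $h'/h=-k\,\E(\operatorname{sign}\theta\mid X=x)$ under the Laplace prior, so $|e_1|\le2kh$. The posterior probability that $\theta$ and $x$ have opposite signs is at most $\Phi(-|x|)e^{k(1+|x|)}$. Both $h'/h$ and $g_0$ therefore equal $-k\operatorname{sign}(x)+o(k)$, uniformly in $|x|\ge k^{-1/2}$. Hence
\[
\int e_1^2/h\le8k^{3/2}+o(k^2)\int h=o(k),
\]
which proves \eqref{nearbayes}.

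\emph{The Huber rule cannot follow the ripple.} The set of $x\in[-\Omega,\Omega]$ with $\sin(\rho_1\Omega x)\le-\frac12$ contains at least $c\,\Omega^2$ disjoint intervals of length $1/\Omega$. On these intervals \eqref{packet} gives $y_1''\ge c\alpha\Omega^2$ for small $k$, while $|g_0'|\le k/\Omega=o(\alpha\Omega^2)$. So there is an absolute constant $c_1>0$ such that, on each of them,
\[
g'\ge T:=c_1\alpha\Omega^2=c_1\sqrt{\gamma k\Omega}.
\]
Write the Huber rule for $G$ as $\delta^H_{\sqrt T}=x+\tilde g$. It has $\tilde g'\le T/2$, so $g-\tilde g$ has slope at least $T/2$ on each of these intervals. The integral of $(g-\tilde g)^2$ over any one of them is then at least $T^2/(48\Omega^3)$. Since $f\ge k/10$ on $[-\Omega,\Omega]$,
\[
\|g-\tilde g\|^2\ge ckT^2/\Omega=c\,c_1^2\gamma k^2 .
\]
By \eqref{nearbayes} and the triangle inequality, $\|\tilde g-f'/f\|\ge ck$ for small $k$. Now \eqref{identity} gives
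\[
H(G,T)-r(G,\delta)=\|\tilde g-f'/f\|^2-\|g-f'/f\|^2\ge ck^2>0 .\qedhere
\]
\end{proof}

In this example $f\le k$, so $\|g\|\le Ck$ by \eqref{packetbounds}. The whole improvement of the Bayes rule on $X$ is thus $I(f)=\|f'/f\|^2\le Ck^2$. The Huber rule forfeits at least $ck^2$ of it and $\delta$ forfeits $o(k^2)$, as claimed in Section 4.1.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Theorem \ref{thm:sure}, a generalized Bayes rule with $\bar R\le1+t$ has $\bar S\le2\psi^{-1}(1+t)-1$. Lemma \ref{lem:reduce}(a) and the definition of $c_*$ give (i).

For (ii), let $a^2=\psi^{-1}(1+t)-e^{-t/3}$, so that $a^2\ge t$. Since $\psi(A)/A$ increases to one, $\psi'\ge\frac12$ for large arguments. For large $t$ it follows that
\[
\psi(a^2)+Ca^2e^{-a^2/2}\le1+t .
\]
Take the prior $G$ and its Bayes rule $\delta$ from Lemma \ref{lem:lattice}. Then $\bar R(\delta)\le1+t$, and $S_\delta>2a^2-1$ near zero. The Huber rule with $T=2a^2-2$ therefore differs from $\delta$ on a set of positive measure, and so it has strictly larger Bayes risk. Lemma \ref{lem:reduce}(b) gives
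\[
1+\tau(t)\ge2a^2-1=2\psi^{-1}(1+t)-1-2e^{-t/3}.
\]
Inverting \eqref{slope} gives $\psi^{-1}(1+t)=t+\sqrt{2t/\pi}+1+1/\pi+o(1)$, and the stated expansion follows.

For (iii), put $k=\sqrt t$. The upper bound follows from Lemmas \ref{lem:upper} and \ref{lem:reduce}(a), and the lower bound from Lemmas \ref{lem:ripple} and \ref{lem:reduce}(b).
\end{proof}

\end{document}
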